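\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\WH}{\mathcal{WH}_\beta}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\cA}{\mathcal A}

\title[Ultimate bases of the wedge-constrained polytope]{The ultimate bases of the wedge-constrained polytope for the Hamilton cycle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Embedding the Hamilton cycle problem for a digraph $G$ on $n$ nodes in a Markov decision process with discount factor $\beta$ leads to a polytope $\WH(G)$. Kalinowski and Mohammadian showed that its feasible bases stop changing once $\beta$ exceeds some threshold $\alpha^*(n)<1$. They found necessary conditions for these ultimate bases and characterized one special class of them. We prove three results. (1) For $n\geq4$ and $0<1-\beta\leq1/\binom n2$, we characterize all feasible bases of $\WH(G)$, for every $G$. This range for the characterization is asymptotically best possible. (2) For $n\geq 4$, we characterize all ultimate bases by combinatorial conditions that do not involve $\beta$. (3) For $n\geq9$, we determine the smallest threshold that is valid for all $G$, as the root of an explicit equation. It satisfies $1-\alpha^*(n)=3(1+\sqrt2)n^{-3}+O(n^{-4})$.
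\end{abstract}

\maketitle

\section{Introduction}

The \emph{Hamilton Cycle Problem} (HCP) asks whether a given digraph has a directed cycle through all of its nodes. It is NP-complete, and many attempts to understand it start by turning it into a continuous problem. Filar and Krass~\cite{FK} did so with a Markov decision process whose states are the nodes and whose actions are the arcs.

Feinberg~\cite{Fei} used a discounted process, with discount factor $\beta\in(0,1)$, and obtained a polytope that has the Hamilton cycles among its extreme points. Eshragh, Filar and Haythorpe~\cite{EFH} rescaled this polytope and added the \emph{wedge constraints}, which every Hamilton cycle satisfies. The result is the polytope $\WH(G)$. Eshragh and Filar~\cite{EF} suggested looking for a Hamilton cycle by a random walk on its feasible bases. Eshragh, Filar, Kalinowski and Mohammadian~\cite{EFKM} characterized the feasible bases in the absence of the wedge constraints. For $\WH(G)$, with $G$ a random Hamiltonian digraph and $1-\beta$ exponentially small, they conjectured that an inverse polynomial proportion of the feasible bases reveal a Hamilton cycle.

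The closest earlier work is that of Kalinowski and Mohammadian~\cite{KM}. They proved that the set of feasible bases of $\WH(G)$ is constant for $\beta$ above a threshold $\alpha^*(n)<1$, and called its elements \emph{ultimate bases}. The threshold comes from a finiteness argument and is not estimated. After splitting every node in two, they showed that an ultimate basis is a connected graph with one cycle and contains a perfect matching. These conditions are not sufficient. A full characterization is given in~\cite{KM} for bases that have exactly one basic slack variable and form a single spanning cycle in the split graph.

In this paper we remove both restrictions and find the threshold. Section~\ref{sec:notation} fixes the notation. In Section~\ref{sec:general} we attach an explicit polynomial $F_T$ to certain spanning trees $T$ of the split graph, which are defined by counting conditions. For $n\geq4$ and $1-\beta\leq1/\binom n2$, a basis is feasible if and only if it can be reduced to such trees $T_1,T_2$ with $F_{T_1}(\beta)\leq0\leq F_{T_2}(\beta)$ (Theorem~\ref{thm:main}). For large $n$, connectivity and the perfect matching can both fail at some $1-\beta=2n^{-2}+O(n^{-3})$ (Proposition~\ref{prop:sharp}). In Section~\ref{sec:ultimate} we deduce a description of all ultimate bases that is free of $\beta$ (Theorem~\ref{thm:ultimate}). For $n\geq9$ we then determine the smallest possible $\alpha^*(n)$ exactly (Theorem~\ref{thm:threshold}), and in particular
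\[1-\alpha^*(n)=\frac{3(1+\sqrt2)}{n^3}+O(n^{-4}).\]

From~\cite{KM} we take the split graph, the distinction between thick and thin arcs, and the idea of summing the flow equations over a component. Our trees resemble Cunningham's strongly feasible trees~\cite{Cun}, although no result about those is used. The proofs have two further ingredients. We treat the lower wedge bound as a variable, and we show that the coefficients of $F_T$ change sign at most twice. The second fact explains the sign of a second order term that was computed for the special class in~\cite[Lemma~4.7]{KM}. It also lets us avoid the general root separation bounds that are used for similar discount thresholds, for instance in~\cite{GGK}.

\section{Notation and background}\label{sec:notation}

Throughout, $G=(V,E)$ is a digraph with no loops and no parallel arcs, $V=\{1,\dots,n\}$, and $n\geq4$. The complete digraph is $K_n$. We write
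\[V^\circ=V\setminus\{1\},\qquad N=n-2,\qquad\delta=1-\beta\in(0,1).\]
For $x\in\mathbb R^E$, the inflow and outflow of node $i$ are $\Phi(i)=\sum_jx_{ji}$ and $\Psi(i)=\sum_jx_{ij}$. The polytope $\WH(G)$ is given by $x\geq0$ and
\begin{gather*}
\Psi(1)-\beta\Phi(1)=1-\beta^n,\qquad\Psi(1)=1,\\
\Psi(i)-\beta\Phi(i)=0,\qquad\Psi(i)-y_i=\beta^{n-1},\qquad0\leq y_i\leq\beta-\beta^{n-1}\qquad(i\in V^\circ).
\end{gather*}
Put $z_i=(y_i+\beta^{n-1})/\beta$ and $q=\beta^N$. After invertible row operations, which do not affect the bases, the $2n$ equations become
\begin{equation}\label{eq:system}
\Psi(1)=1,\qquad\Phi(1)=\beta q,\qquad\Psi(i)=\beta z_i,\qquad\Phi(i)=z_i\qquad(i\in V^\circ),
\end{equation}
and the bounds become $x\geq0$ and $q\leq z_i\leq1$. For $J\subseteq V^\circ$ let $z(J)=\sum_{i\in J}z_i$. From now on $q$ is a variable, and $\WH(G)$ is the case $q=\beta^N$.

\begin{definition}
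A \emph{configuration} is a quadruple $X=(A,Y,L,U)$, where $A\subseteq E$ and $V^\circ$ is the disjoint union of $Y$, $L$ and $U$. A pair $(z,q)$ is \emph{compatible} with $X$ if $z_i=q$ for $i\in L$ and $z_i=1$ for $i\in U$. A \emph{solution on $X$} is a real solution $(x,z,q)$ of~\eqref{eq:system} such that $(z,q)$ is compatible with $X$ and $x$ vanishes outside $A$.
\end{definition}

A configuration is a \emph{basis} if the columns of the variables $x_e$, $e\in A$, and $z_i$, $i\in Y$, form an invertible $2n\times2n$ matrix. A basis has exactly one solution for each real $q$, and this solution is an affine function of $q$. The basis is \emph{feasible} if its solution for $q=\beta^N$ satisfies the bounds. The set of feasible bases is denoted by $\Gamma(G,\beta)$.

The \emph{split graph} $X'$ of a configuration has node set $V'=\{v_i,w_i:i\in V\}$. Its arcs are the elements of $A'=\{(w_i,v_j):(i,j)\in A\}$, which we identify with $A$, and the \emph{links} $(v_i,w_i)$, $i\in Y$. Directions are ignored when we speak of cycles, trees and components in $X'$. The components of $(V',A')$ are called \emph{blocks}.

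A cycle in $X'$ is \emph{balanced} if it traverses equally many links forwards and backwards. Since a cycle alternates between $v$-nodes and $w$-nodes, one may equivalently count all arcs, as in~\cite{KM}. A \emph{good augmented tree} is a connected graph with exactly one cycle, which is not balanced. Such a cycle contains a link. The following is the standard description of the bases of a generalized network.

\begin{theorem}[{\cite[Section~15.5]{AMO}, \cite[Section~3.2]{KM}}]\label{thm:gnf}
A configuration $X$ is a basis if and only if every component of $X'$ is a good augmented tree.
\end{theorem}

By~\cite[Proposition~1]{KM}, the set $\Gamma(G,\beta)$ is constant for $\beta$ close enough to $1$. We denote this set of \emph{ultimate bases} by $\Gamma(G)$. We define $\alpha^*(n)$ as the least $\alpha\geq0$ such that $\Gamma(G,\beta)=\Gamma(G)$ for all $\beta\in(\alpha,1)$ and all digraphs $G$ on $n$ nodes.

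\section{A characterization of the feasible bases}\label{sec:general}

In this section we describe $\Gamma(G,\beta)$ under the assumption
\begin{equation}\label{eq:range}
\binom n2\delta\leq1.
\end{equation}
As $n\geq4$, this implies $n\delta<1$. Subsection~\ref{sub:balance} extends the connectivity and matching results of~\cite{KM} to this range. Subsection~\ref{sub:trees} introduces admissible trees and their polynomials. Subsection~\ref{sub:main} contains the characterization, and Subsection~\ref{sub:sharp} shows that~\eqref{eq:range} is asymptotically sharp.

\subsection{Flow balance}\label{sub:balance}

Fix a configuration $X$. For $S\subseteq V'$ let
\begin{align*}
\kappa(S)&=\abs{\{i\in U\cup\{1\}:w_i\in S\}}-\abs{\{i\in U:v_i\in S\}},\\
\lambda(S)&=\abs{\{i\in L\cup\{1\}:v_i\in S\}}-\abs{\{i\in L:w_i\in S\}},\\
J(S)&=\{i\in U:w_i\in S\}\cup\{i\in L:v_i\in S\}\cup\{i\in Y:v_i,w_i\in S\}.
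\end{align*}
The functions $\kappa$ and $\lambda$ are additive, $\kappa(V')=\lambda(V')=1$, and $J(V')=V^\circ$. We call $S$ \emph{even} if it has as many $w$-nodes as $v$-nodes. Given $(z,q)$, put $D=1-\beta q$ and
\[\Delta(w_1)=1,\qquad\Delta(v_1)=-\beta q,\qquad\Delta(w_i)=\beta z_i,\qquad\Delta(v_i)=-z_i\qquad(i\in V^\circ),\]
and let $\Delta(S)=\sum_{u\in S}\Delta(u)$. For a solution on $X$, the number $\Delta(S)$ is the net flow out of $S$ along the arcs of $A'$. In particular, it is zero for every union of blocks.

\begin{lemma}\label{lem:balance}
Let $(z,q)$ be compatible with $X$, and let $S$ be even.
\begin{enumerate}[(i)]
\item If no link has exactly one end in $S$, then $\Delta(S)=\kappa(S)D-\delta z(J(S))$.
\item If $(v_i,w_i)$ is the only link with exactly one end in $S$, and $v_i\in S$, then $\lambda(S)=\kappa(S)-1$ and $\Delta(S)=(\kappa(S)-1)D+1-z_i-\delta z(J(S))$.
\end{enumerate}
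\end{lemma}
\begin{proof}
If $u\in V'$ is not an end of a link, then the definitions give
\begin{equation}\label{eq:node}
\Delta(u)=\kappa(u)-\beta q\lambda(u)-\delta z(J(u)).
\end{equation}
The two ends of a link $(v_j,w_j)$ together contribute $-\delta z_j$. In case (i) we obtain $\Delta(S)=\kappa(S)-\beta q\lambda(S)-\delta z(J(S))$, and evenness says that $\kappa(S)=\lambda(S)$. In case (ii) there is an extra term $-z_i$, and evenness says that $\kappa(S)=\lambda(S)+1$.
\end{proof}

Taking $S=V'$, we see that every solution satisfies
\begin{equation}\label{eq:total}
D=1-\beta q=\delta z(V^\circ).
\end{equation}

\begin{lemma}\label{lem:hall}
Consider a solution on $X$ with $q=\beta^N$ and $z_i\leq1$ for all $i$. If $S\subseteq V'$ has more $w$-nodes than $v$-nodes, then $\Delta(S)>1-\binom n2\delta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:total}, and as in~\cite[Lemma~3.7]{KM},
\[\sum_{i\in V}\Psi(i)=1+\beta z(V^\circ)=\sum_{j=0}^{n-1}\beta^j>n-\binom n2\delta.\]
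So the non-negative numbers $1-\Psi(i)$ have sum less than $\binom n2\delta$. Since $\Phi(i)\leq1$ for all $i$, the claim follows.
\end{proof}

We call $X$ \emph{matched} if $A'$ is a forest that contains a perfect matching of $V'$. The matching is then unique. Its arcs are \emph{thick}, and the other arcs of $A'$ are \emph{thin}. In $G$, the thick arcs form disjoint directed cycles that cover $V$.

\begin{proposition}\label{prop:structure}
Assume~\eqref{eq:range}. If $X$ is a feasible basis, then $X$ is matched and $X'$ is a good augmented tree.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:gnf}, every cycle of $X'$ contains a link, so $A'$ is a forest. Let $S$ consist of some $w$-nodes and all their neighbors in $A'$. No arc of $A'$ leaves $S$, so $\Delta(S)\leq0$ for the basic feasible solution. By Lemma~\ref{lem:hall}, $S$ has at least as many $v$-nodes as $w$-nodes. Hall's theorem now gives a perfect matching.

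Consequently every component $C$ of $X'$ is even, and Lemma~\ref{lem:balance}(i) gives $\kappa(C)D=\delta z(J(C))$. The right hand side is positive because $C$ contains a link. As $D>0$, we get $\kappa(C)\geq1$. Since $\kappa(V')=1$, there is only one component.
\end{proof}

A solution on a matched configuration is \emph{proper} if $x_e\geq0$ for all thin arcs $e$, and $q\leq z_i\leq1$ for all $i\in V^\circ$. Nothing is required of the thick arcs.

\begin{lemma}\label{lem:proper}
Assume~\eqref{eq:range}.
\begin{enumerate}[(i)]
\item In a proper solution, $q$, $D$ and all $z_i$ are positive.
\item A matched basis is feasible if and only if it has a proper solution with $q=\beta^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:total}, $\beta q\geq1-(n-1)\delta>0$. Hence $z_i\geq q>0$ and $D>0$. For (ii), consider a proper solution with $q=\beta^N$ and a thick arc $e$. The component $S$ of $A'-e$ that contains the tail of $e$ consists of this tail and the ends of some other thick arcs. So Lemma~\ref{lem:hall} gives
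\begin{equation}\label{eq:thick}
x_e=\Delta(S)>1-\binom n2\delta\geq0,
\end{equation}
and the basis is feasible. The converse is immediate.
\end{proof}

By~\eqref{eq:thick}, our thick arcs are those of~\cite{KM}: in an ultimate basis, they are the arcs whose flow tends to $1$ as $\beta\to1$.

\subsection{Admissible trees}\label{sub:trees}

A \emph{tree} is a configuration $T=(A,Y,L,U)$ for which $T'$ is a spanning tree on $V'$. For an arc $e$ of $T'$, let $S_e$ be the node set of the component of $T'-e$ that contains the tail of $e$. If $e$ is the link $(v_i,w_i)$, we write $S_i$.

\begin{definition}\label{def:admissible}
A tree is \emph{admissible} if it is matched and
\begin{enumerate}
\item[(A1)] $\kappa(S_i)=1$ for every $i\in Y$;
\item[(A2)] for every thin arc $e$, either $\kappa(S_e)\geq1$, or $\kappa(S_e)=0$ and $J(S_e)=\emptyset$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:admissible}
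Assume~\eqref{eq:range}. A matched tree has a proper solution if and only if it is admissible.
\end{lemma}
\begin{proof}
If $e$ is thin and $i\in Y$, then $S_e$ and $S_i$ are even, and every solution on the tree has $\Delta(S_e)=x_e$ and $\Delta(S_i)=0$. So Lemma~\ref{lem:balance} gives the first two of the identities
\begin{align}
x_e&=\kappa(S_e)D-\delta z(J(S_e)),\label{eq:thin}\\
1-z_i&=\delta z(J(S_i))-(\kappa(S_i)-1)D,\label{eq:upper}\\
\beta(z_i-q)&=\delta z(J(V'\setminus S_i))+(\kappa(S_i)-1)D.\label{eq:lower}
\end{align}
The third follows from~\eqref{eq:upper} and~\eqref{eq:total}, because $J(S_i)$ and $J(V'\setminus S_i)$ partition $V^\circ\setminus\{i\}$.

Suppose that the solution is proper. Then all $z_j$ are positive, so $x_e\geq0$ implies (A2). By~\eqref{eq:total}, both $\delta z(J(S_i))$ and $\delta z(J(V'\setminus S_i))$ are smaller than $D$. The left hand sides of~\eqref{eq:upper} and~\eqref{eq:lower} are non-negative, and this forces the integer $\kappa(S_i)$ to be $1$.

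Conversely, suppose that the tree is admissible. For $z\in[0,1/\beta]^{V^\circ}$ put $q(z)=(1-\delta z(V^\circ))/\beta$ and
\[\hat z_i=1\quad(i\in U),\qquad\hat z_i=q(z)\quad(i\in L),\qquad\hat z_i=1-\delta z(J(S_i))\quad(i\in Y).\]
From $n\delta<1$ we get $(n-1)\delta/\beta<1$. Therefore $z\mapsto\hat z$ maps the cube into $(0,1/\beta]^{V^\circ}$ and is a contraction in the maximum norm. Let $z$ be its fixed point and let $q=q(z)$. This pair is compatible with the tree, and by Lemma~\ref{lem:balance} and (A1), $\Delta$ vanishes on $V'$ and on every $S_i$.

The complement of a block is a disjoint union of sets of the form $S_i$ or $V'\setminus S_i$. So $\Delta$ vanishes on every block. As blocks are connected, there is a real flow $x$ on $A'$ with net outflow $\Delta(u)$ at each node $u$. Then $(x,z,q)$ is a solution with all $z_i>0$. By~\eqref{eq:total} and~\eqref{eq:thin}--\eqref{eq:lower}, it has $x_e\geq0$ for thin $e$, and $q\leq z_i\leq1$ for $i\in Y$. For $i\in L\cup U$ the bounds say that $q\leq1$, which follows from $1-\beta q\geq\delta z_i$ and $z_i\in\{q,1\}$.
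\end{proof}

Next we compare the value of $q$ in this solution with $\beta^N$. Let $T$ be an admissible tree. There is a unique \emph{height} function $h:V'\to\mathbb Z$ with minimum $0$ that is constant on blocks and satisfies $h(v_i)=h(w_i)+1$ for $i\in Y$. Let $m$ be its maximum, so that $m\leq\abs Y\leq N+1$. For $1\leq k\leq m$ put $H_k=\{u:h(u)\geq k\}$. Let $c_k$ and $d_k$ be the numbers of components of the subgraphs of $T'$ induced by $H_k$ and by $V'\setminus H_k$, respectively. Define
\begin{align*}
P_T(\beta)&=\sum_{i\in U}\beta^{h(w_i)}+\sum_{k=1}^m(c_k-1)\beta^{k-1},\\
Q_T(\beta)&=\sum_{i\in L}\beta^{h(v_i)}+\sum_{k=1}^m(d_k-1)\beta^{k},\\
F_T(\beta)&=\sum_{j=m}^N\beta^j-P_T(\beta)-\beta^NQ_T(\beta).
\end{align*}

\begin{lemma}\label{lem:poly}
Let $T$ be an admissible tree, and let $\beta\in(0,1)$.
\begin{enumerate}[(i)]
\item For $1\leq k\leq m$ we have $\kappa(H_k)=c_k$ and $\lambda(V'\setminus H_k)=d_k$, and exactly $c_k+d_k-1$ links go from height $k$ to height $k-1$.
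\item There is a multiset $\cA$ of $N+1-m$ integers from $[0,m]\cup[N,N+m]$, independent of $\beta$, such that
\[F_T(\beta)=\sum_{j=m}^N\beta^j-\sum_{a\in\cA}\beta^a.\]
\item Every pair $(z,q)$ that is compatible with $T$ satisfies
\begin{equation}\label{eq:weighted}
\sum_{u\in V'}\beta^{h(u)}\Delta(u)=\delta F_T(\beta)-(q-\beta^N)\bigl(\beta+\delta Q_T(\beta)\bigr).
\end{equation}
For a solution on $T$ the left hand side is zero, and so $q-\beta^N$ has the same sign as $F_T(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $C$ be a component of the subgraph induced by $H_k$. Each arc of $T'$ with exactly one end in $C$ is a link with its tail in $C$. So $V'\setminus C$ is a disjoint union of sets $V'\setminus S_i$. On these $\kappa$ vanishes by (A1), and hence $\kappa(C)=1$. Similarly, if $C$ is a component of the subgraph induced by $V'\setminus H_k$, then $V'\setminus C$ is a disjoint union of sets $S_i$. On these $\lambda$ vanishes by Lemma~\ref{lem:balance}(ii), and hence $\lambda(C)=1$. Finally, deleting the links from height $k$ to height $k-1$ cuts the tree $T'$ into $c_k+d_k$ components.

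(ii) Let $\cA$ list the exponents in $P_T+\beta^NQ_T$ with multiplicity. They lie in the stated intervals. By (i), their number is
\[\abs U+\abs L+\sum_{k=1}^m(c_k+d_k-2)=\abs U+\abs L+\abs Y-m=N+1-m.\]

(iii) The contributions of the two ends of a link cancel. By~\eqref{eq:node}, the left hand side of~\eqref{eq:weighted} is therefore
\[\sum_u\kappa(u)\beta^{h(u)}-\delta\sum_{i\in U}\beta^{h(w_i)}-q\Bigl(\beta\sum_u\lambda(u)\beta^{h(u)}+\delta\sum_{i\in L}\beta^{h(v_i)}\Bigr).\]
We substitute $\beta^{h(u)}=1-\delta\sum_{k=1}^{h(u)}\beta^{k-1}$ and use (i):
\begin{align*}
\sum_u\kappa(u)\beta^{h(u)}&=1-\delta\sum_{k=1}^m\kappa(H_k)\beta^{k-1}=\beta^m-\delta\sum_{k=1}^m(c_k-1)\beta^{k-1},\\
\sum_u\lambda(u)\beta^{h(u)}&=1-\delta\sum_{k=1}^m\lambda(H_k)\beta^{k-1}=1+\delta\sum_{k=1}^m(d_k-1)\beta^{k-1}.
\end{align*}
So the left hand side equals $\beta^m-\delta P_T-q(\beta+\delta Q_T)$. This is the right hand side, because $\beta^m-\beta^{N+1}=\delta\sum_{j=m}^N\beta^j$. For a solution on $T$ the sum vanishes block by block.
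\end{proof}

\subsection{From trees to bases}\label{sub:main}

A \emph{reduced tree} of a configuration $X$ is a tree obtained from $X$ by deleting one arc from $A$, or by moving one node from $Y$ to $L$ or to $U$. If $X'$ is a good augmented tree, this means removing one arc of its cycle and, if that arc is a link, choosing a bound for its variable.

\begin{theorem}\label{thm:main}
Let $G$ be a digraph on $n\geq4$ nodes, and let $0<1-\beta\leq1/\binom n2$. A configuration $X$ is a feasible basis of $\WH(G)$ if and only if
\begin{enumerate}[(i)]
\item $X'$ is a good augmented tree, and
\item $X$ has admissible reduced trees $T_1$ and $T_2$, possibly equal, with
\[F_{T_1}(\beta)\leq0\leq F_{T_2}(\beta).\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (i) and (ii) hold. Then $X$ is a basis and $A'$ is a forest. So $X$ is matched and has the same thick arcs as $T_1$ and $T_2$. By Lemmas~\ref{lem:admissible} and~\ref{lem:poly}(iii), these trees have proper solutions whose values of $q$ satisfy $q_1\leq\beta^N\leq q_2$. Both are proper solutions on $X$, and some convex combination of them has $q=\beta^N$. By Lemma~\ref{lem:proper}(ii), $X$ is feasible.

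Now let $X$ be a feasible basis. By Proposition~\ref{prop:structure}, it is matched and satisfies (i). Since $Y\neq\emptyset$, the solution on $X$ for a given $q$ is proper if and only if
\begin{equation}\label{eq:ineqs}
x_e\geq0\quad(e\text{ thin}),\qquad z_i\geq q\quad(i\in Y),\qquad z_i\leq1\quad(i\in Y).
\end{equation}
These are finitely many affine inequalities in $q$. They hold at $\beta^N$, and by Lemma~\ref{lem:proper}(i) they imply $0<q\leq1$. So they define a compact interval $[q_1,q_2]$ that contains $\beta^N$.

Consider the solution at one endpoint of this interval. Some inequality in~\eqref{eq:ineqs} is tight there but is not tight for all $q$. According to its type, delete $e$ from $A$, move $i$ to $L$, or move $i$ to $U$. We obtain a matched configuration $T$, and our solution is a proper solution on $T$. We claim that $T$ is a tree.

If not, then $T'$ has two components $C_0$ and $C_1$, where $C_1$ contains the cycle of $X'$. Both are even. With $\kappa$ and $J$ referring to $T$, Lemma~\ref{lem:balance}(i) gives $\kappa(C_j)D=\delta z(J(C_j))$ for $j=0,1$. Here $D$ and all $z_i$ are positive, and $C_1$ contains a link. Hence $\kappa(C_1)\geq1$ and $\kappa(C_0)\geq0$. Their sum is $1$, so $\kappa(C_0)=0$ and $J(C_0)=\emptyset$. It follows that $\Delta(C_0)=0$ for \emph{every} pair that is compatible with $T$.

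Now take the solution on $X$ for an arbitrary $q$. If $T$ arose by deleting $e$, then its pair $(z,q)$ is compatible with $T$, and so $x_e=\pm\Delta(C_0)=0$. If $T$ arose by moving $i$, then $\Delta(C_0)=0$ because $C_0$ is a union of blocks of $X$. Replacing $z_i$ by the relevant bound gives a pair compatible with $T$, for which again $\Delta(C_0)=0$. Since $C_0$ contains exactly one of $v_i$ and $w_i$, the variable $z_i$ was already at that bound. In both cases the chosen inequality is tight for all $q$, a contradiction.

Thus $T$ is a reduced tree of $X$, and it is admissible by Lemma~\ref{lem:admissible}. By Lemma~\ref{lem:poly}(iii), the trees obtained at $q_1$ and at $q_2$ satisfy (ii).
\end{proof}

\subsection{The range of the discount factor}\label{sub:sharp}

Proposition~\ref{prop:structure} and Theorem~\ref{thm:main} both fail slightly beyond the range~\eqref{eq:range}.

\begin{proposition}\label{prop:sharp}
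For every sufficiently large $n$ there are a $\beta$ with $1-\beta=2n^{-2}+O(n^{-3})$ and a feasible basis $X$ of $\WH(K_n)$ such that $X'$ is disconnected and has no perfect matching.
\end{proposition}
\begin{proof}
Let $p=\lfloor n/2\rfloor-2$. Partition $V^\circ$ into sets $U_0$, $L_0$, $Y_0$ of sizes $p$, $p+1$ and $b=n-2-2p\in\{2,3\}$. Let $\delta\leq4/n^2$ and $q=\beta^N$. Put $z_i=1$ on $U_0$, $z_i=q$ on $L_0$, and $z_i=\zeta$ on $Y_0$, where $\zeta$ is determined by $\Delta(V')=0$, that is, by
\[b(1-\zeta)=\sum_{j=0}^N(1-\beta^j)-(p+1)(1-q).\]
Pairing the terms $j$ and $N-j$ gives
\[b(1-\zeta)=\frac{b-1}2(1-q)+\frac12\sum_{j=0}^N(1-\beta^j)(1-\beta^{N-j}).\]
The last term lies between $0$ and $\frac12\binom{n-1}2\delta(1-q)\leq1-q$. Hence $q\leq\zeta\leq1$.

Fix $s\in Y_0$ and let $S=\{w_i:i\in U_0\cup\{s\}\}\cup\{v_i:i\in L_0\cup\{s\}\}$. Uniformly for $\delta\leq4/n^2$,
\[\Delta(S)=p\beta-(p+1)q-\delta\zeta=-1+\tfrac12n^2\delta+O(1/n).\]
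By continuity we can choose $\delta=2n^{-2}+O(n^{-3})$ such that $\Delta(S)=\Delta(V'\setminus S)=0$.

Let $A_0$ consist of the arcs $(i,j)$ of $K_n$ for which $w_i$ and $v_j$ are both in $S$ or both outside $S$. On each of the two sides, \eqref{eq:system} is a transportation problem. Its supplies and demands lie in $(0,1]$ and have the same total, which is at least $2$. Only arcs $(w_i,v_i)$ are missing. So any two $w$-nodes of a side are together adjacent to all its $v$-nodes, and the neighbors of a single $w$-node have total demand at least $1$. By the max-flow min-cut theorem, there is a solution $x\geq0$ supported on $A_0$.

The configuration $(A_0,Y_0,L_0,U_0)$ has the two blocks $S$ and $V'\setminus S$, and each contains both ends of a link. A spanning tree and one link in each block form a basis, by Theorem~\ref{thm:gnf}. So the columns belonging to $A_0$ and $Y_0$ have rank $2n$. They support a feasible point with all other variables at their bounds, and hence there is a feasible basis $X$ with $A\subseteq A_0$ and $Y\subseteq Y_0$. No arc of $X'$ joins $S$ to its complement, and $S$ has an odd number of nodes.
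\end{proof}

\section{Ultimate bases}\label{sec:ultimate}

In Theorem~\ref{thm:main}, the parameter $\beta$ enters only through the signs of the polynomials $F_T$. In Subsection~\ref{sub:signs} we read off their signs near $1$ from the trees, which describes the ultimate bases. In Subsection~\ref{sub:threshold} we find the largest root below $1$ that a nonzero $F_T$ can have, which gives the threshold.

\subsection{A combinatorial criterion}\label{sub:signs}

For an admissible tree $T$, define
\[t_i=\begin{cases}1&\text{for }i\in U,\\1+\abs{J(S_i)}&\text{for }i\in Y,\\n-1&\text{for }i\in L,\end{cases}\qquad\qquad\mu(T)=\sum_{i\in V^\circ}t_i-\binom n2.\]

\begin{definition}
An admissible tree is \emph{sequential} if $V^\circ$ has an ordering $i_1,\dots,i_{n-1}$ such that $U\subseteq\{i_1\}$, $L\subseteq\{i_{n-1}\}$, and the nodes $w_{i_k}$ and $v_{i_{k+1}}$ lie in a common block for each $0\leq k\leq n-1$. Here $i_0=i_n=1$.
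\end{definition}

For instance, a Hamilton cycle together with $Y=V^\circ$ is a sequential tree. In this case $t_i$ is the distance from node $1$ to node $i$ along the cycle.

\begin{lemma}\label{lem:mu}
Every admissible tree satisfies $\mu(T)=-F_T'(1)=\sum_{a\in\cA}a-\sum_{j=m}^Nj$.
\end{lemma}
\begin{proof}
Take a proper solution on $T$ and let $\delta\to0$. By~\eqref{eq:total} and $q\leq z_i\leq1$, both $q$ and the $z_i$ are $1+O(\delta)$. Then~\eqref{eq:total} gives $q=1-N\delta+O(\delta^2)$. Together with~\eqref{eq:upper}, this shows that $z_i=1-(t_i-1)\delta+O(\delta^2)$ for all $i\in V^\circ$. Using~\eqref{eq:total} once more,
\[\beta q-\beta^{n-1}=\Bigl(\sum_{i\in V^\circ}(t_i-1)-\binom{n-1}2\Bigr)\delta^2+O(\delta^3)=\mu(T)\delta^2+O(\delta^3).\]
By Lemma~\ref{lem:poly}(iii), $F_T(\beta)=\mu(T)\delta+O(\delta^2)$. The second equality follows from Lemma~\ref{lem:poly}(ii).
\end{proof}

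\begin{lemma}\label{lem:zero}
An admissible tree $T$ is sequential if and only if $F_T$ is the zero polynomial.
\end{lemma}
\begin{proof}
If $T$ is sequential, put $q=\beta^N$ and $z_{i_k}=\beta^{k-1}$ for $1\leq k\leq n-1$. This pair is compatible with $T$, and $\Delta(w_{i_k})+\Delta(v_{i_{k+1}})=0$ for $0\leq k\leq n-1$. The two nodes have the same height, so~\eqref{eq:weighted} gives $F_T(\beta)=0$ for all $\beta\in(0,1)$.

Conversely, if $F_T=0$ then $\cA=\{m,\dots,N\}$, without repetitions. By the definitions of $P_T$ and $Q_T$, this forces $c_k=d_k=1$ for all $k$, $h(w_i)=m$ for $i\in U$, $h(v_i)=0$ for $i\in L$, and $\abs U,\abs L\leq1$. By Lemma~\ref{lem:poly}(i), exactly one link joins any two consecutive heights. So there are $m+1$ blocks, one of each height. The same lemma shows that $\kappa$ is $1$ on the top block and $0$ on the others, and that $\lambda$ is $1$ on the bottom block and $0$ on the others.

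It follows that $h(w_1)=m$ if $U=\emptyset$, and $h(w_1)=h(v_i)$ if $U=\{i\}$. Likewise $h(v_1)=0$ if $L=\emptyset$, and $h(v_1)=h(w_i)$ if $L=\{i\}$. We obtain the required ordering by listing $U$, then $Y$ by decreasing $h(v_i)$, and then $L$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $T$ be an admissible tree that is not sequential. If $\mu(T)\leq0$, then $F_T<0$ on $(0,1)$. If $\mu(T)>0$, then there is $\beta_T\in[0,1)$ such that $F_T(\beta)$ has the sign of $\beta-\beta_T$ for all $\beta\in(0,1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poly}(ii), the coefficient of $\beta^j$ in $F_T$ is at most $0$ for $j\notin[m,N]$, and equals $1$ for $m<j<N$. So no negative coefficient lies between two positive ones. Also $F_T(1)=0$, and $F_T\neq0$ by Lemma~\ref{lem:zero}. In order of increasing degree, the runs of signs are therefore $(+,-)$, $(-,+)$ or $(-,+,-)$.

We apply Descartes' rule of signs and Lemma~\ref{lem:mu}. In the first two cases, $1$ is the only positive root and it is simple. In the first case $F_T>0$ on $(0,1)$ and $\mu(T)>0$. In the second case $F_T<0$ on $(0,1)$ and $\mu(T)<0$. In the third case there are exactly two positive roots, counted with multiplicity. Then $F_T(\beta)=(1-\beta)(\beta-\beta_T)g(\beta)$ with $\beta_T>0$ and $g>0$ on $(0,\infty)$, and the claim follows from $\mu(T)=(1-\beta_T)g(1)$.
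\end{proof}

\begin{theorem}\label{thm:ultimate}
Let $G$ be a digraph on $n\geq4$ nodes. A configuration $X$ is an ultimate basis for $G$ if and only if $X'$ is a good augmented tree and at least one of the following holds.
\begin{enumerate}[(i)]
\item $X$ has admissible reduced trees $T_1$ and $T_2$ with $\mu(T_1)\leq0<\mu(T_2)$.
\item $X$ has an admissible reduced tree that is sequential.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta$ be close to $1$. By Lemmas~\ref{lem:mu}--\ref{lem:sign}, an admissible tree has $F_T(\beta)>0$ exactly if $\mu(T)>0$, and $F_T(\beta)=0$ exactly if it is sequential. Now apply Theorem~\ref{thm:main}. A sequential tree can serve as both $T_1$ and $T_2$ there.
\end{proof}

\begin{example}
The basis in~\cite[Example~3]{KM} has $n=8$, $Y=\{5\}$, $L=\{2,6,7\}$ and $U=\{3,4,8\}$. Its thick cycles are $(1\,6\,4\,5\,3)$ and $(2\,8\,7)$, and its thin arcs are
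\[(6,3),\ (7,4),\ (8,2),\ (1,7),\ (2,6),\ (3,8),\ (4,1).\]
Moving node $5$ to $L$ gives a tree $T_2$ in which $\kappa(S_e)$ takes the values $2,3,3,2,1,2,1$ on these arcs. So $T_2$ is admissible, and $\mu(T_2)=3$. Deleting $(2,6)$ instead gives a tree $T_1$ with values $1,2,2,1,2,1$ on the remaining thin arcs, $\kappa(S_5)=1$ and $J(S_5)=\{3,4\}$. So $T_1$ is admissible, and $\mu(T_1)=-1$. The basis is ultimate, in agreement with~\cite{KM}.
\end{example}

\subsection{The threshold}\label{sub:threshold}

In this subsection $n\geq9$, so that $N\geq7$ and $N^2\geq\binom n2$. For integers $0\leq r\leq(n-1)/2$ define
\[R_r(\beta)=\sum_{j=1}^r\bigl(1-\beta^{n-1-j}\bigr)\bigl(1-\beta^{n-2-2r+j}\bigr).\]

\begin{theorem}\label{thm:threshold}
For $n\geq9$, the threshold $\alpha^*(n)$ is the largest solution $\beta\in(0,1)$ of
\begin{equation}\label{eq:threshold}
\max_{0\leq r\leq(n-1)/2}R_r(\beta)=1-\beta.
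\end{equation}
It satisfies
\begin{equation}\label{eq:asymptotics}
\frac{3(1+\sqrt2)}{n^3}\leq1-\alpha^*(n)\leq\frac{3(1+\sqrt2)}{n^3}+O(n^{-4}).
\end{equation}
\end{theorem}

The proof needs two lemmas. The first locates the solution of~\eqref{eq:threshold}, and the second compares $F_T$ with $\delta-R_r$.

\begin{lemma}\label{lem:root}
Equation~\eqref{eq:threshold} has a largest solution $\rho$ in $(0,1)$, and the following hold.
\begin{enumerate}[(i)]
\item $1-\rho<N^{-2}$, and $R_r(\beta)<\delta$ for all $r$ and all $\beta\in(\rho,1)$.
\item $R_r(\rho)=1-\rho$ for some $r$ with $2\leq r\leq N/2$.
\item The bounds~\eqref{eq:asymptotics} hold with $\rho$ in place of $\alpha^*(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let
\[\sigma_r=\sum_{j=1}^r(n-1-j)(n-2-2r+j)=r\Bigl(n-r-\frac32\Bigr)^2-\frac{4r^3-r}{12}.\]
The exponents $a$ in the definition of $R_r$ lie in $[0,N]$, and $a\delta(1-a\delta/2)\leq1-\beta^a\leq a\delta$. For $\delta\leq N^{-2}$ this gives
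\begin{equation}\label{eq:sandwich}
(1-N\delta)\sigma_r\delta^2\leq R_r(\beta)\leq\sigma_r\delta^2.
\end{equation}
So $\max_rR_r(\beta)<\delta$ for small $\delta$. On the other hand $\sigma_2=2N^2-6N+2$, and at $\delta=N^{-2}$ we get
\[\frac{R_2(\beta)}\delta\geq\Bigl(1-\frac1N\Bigr)\Bigl(2-\frac6N+\frac2{N^2}\Bigr)\geq\frac67\cdot\frac{58}{49}>1.\]
By continuity, $\rho$ exists and satisfies (i).

Since $\sigma_0=0$ and $\sigma_1=N(N-1)$, it follows from~\eqref{eq:sandwich} and (i) that the maximum at $\rho$ is not attained for $r\leq1$. If $n$ is odd and $r=(n-1)/2$, then the first summand of $R_r$ vanishes, and its $(j+1)$-st summand is at most the $j$-th summand of $R_{r-1}$. So $R_r\leq R_{r-1}$ in this case, which proves (ii).

Let $f(x)=x(1-x)^2-x^3/3$. Then $0\leq n^3f(r/n)-\sigma_r=O(n^2)$. The maximum of $f$ on $[0,1/2]$ is $(\sqrt2-1)/3$, attained at $x=1-1/\sqrt2$. Hence $\sigma=\max_r\sigma_r$ satisfies
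\[0\leq\frac{\sqrt2-1}3\,n^3-\sigma=O(n^2).\]
At $\beta=\rho$, \eqref{eq:sandwich} and (i) give $1/\sigma\leq1-\rho\leq N/((N-1)\sigma)$, and (iii) follows.
\end{proof}

\begin{lemma}\label{lem:extremal}
Let $T$ be an admissible tree with $\mu(T)>0$ and maximum height $m$, and let $r=\lfloor(n-1-m)/2\rfloor$. If $\delta\leq N^{-2}$ and $R_r(\beta)<\delta$, then $F_T(\beta)>0$.
\end{lemma}
\begin{proof}
Put $M=N+m$ and $\ell=n-1-m$. By Lemmas~\ref{lem:poly}(ii) and~\ref{lem:mu}, $\cA$ consists of $\ell\geq1$ integers in $[0,M]$ with sum at least $\ell M/2+1$. We modify $\cA$ in two ways, neither of which decreases $\sum_{a\in\cA}\beta^a$. First we lower positive elements until the sum is exactly $\ell M/2+1$. Then, as long as there are two elements with $0<a\leq a'<M$, we replace them by $a-1$ and $a'+1$. The sum of squares increases in each such step, so the process ends, with at most one element outside $\{0,M\}$. In both cases below we use, for $1\leq j\leq r$, the identity
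\[\beta^{N+1-j}+\beta^{m-1+j}-1-\beta^M=-\bigl(1-\beta^{n-1-j}\bigr)\bigl(1-\beta^{m-1+j}\bigr).\]

If $\ell=2r$, the final multiset consists of $r-1$ zeros, one $1$, and $r$ copies of $M$. As $m=n-1-2r$, we get
\begin{equation}\label{eq:even}
F_T(\beta)\geq\sum_{j=m}^N\beta^j-(r-1)-\beta-r\beta^M=\delta-R_r(\beta),
\end{equation}
which is positive.

If $\ell=2r+1$, then $m=n-2-2r$ and $M=2(N-r)$. The final multiset consists of $r$ zeros, one element $N-r+1$, and $r$ copies of $M$. Therefore
\[F_T(\beta)\geq\delta\beta^{N-r}-\sum_{j=1}^r\bigl(1-\beta^{n-1-j}\bigr)\bigl(1-\beta^{n-3-2r+j}\bigr).\]
Each exponent $a=n-3-2r+j$ in this sum lies in $[0,N-2]$. For such $a$, the assumption $\delta\leq N^{-2}$ gives
\[(1-\beta^N)(1-\beta^{a+1})\leq N(N-1)\delta^2\leq\delta(1-1/N)\leq\delta\beta^a,\]
and hence $1-\beta^a\leq\beta^N(1-\beta^{a+1})$. We conclude that $F_T(\beta)\geq\beta^N(\delta-R_r(\beta))>0$.
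\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:root}, it suffices to show that $\alpha^*(n)=\rho$. Condition~\eqref{eq:range} holds on $[\rho,1)$. By Lemmas~\ref{lem:zero}, \ref{lem:sign}, \ref{lem:root}(i) and~\ref{lem:extremal}, the sign of $F_T$ is constant on $(\rho,1)$ for every admissible tree $T$. Theorem~\ref{thm:main} shows that $\Gamma(G,\beta)$ is constant on this interval for every $G$. Thus $\alpha^*(n)\leq\rho$.

For the reverse inequality we construct a basis for $K_n$ that is feasible at $\rho$ but is not ultimate. Take $r$ as in Lemma~\ref{lem:root}(ii), and put $m=n-1-2r\geq1$. Let $Y=\{2,\dots,m+1\}$, split the rest of $V^\circ$ into sets $L$ and $U$ of size $r\geq2$, and choose distinct $s,s'\in U$. Let $T=(A,Y,L,U)$, where $A$ consists of
\begin{itemize}
\item the cycle $1\to2\to\dots\to m+1\to1$, a directed cycle with node set $L$, and a directed cycle with node set $U$;
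\item the arcs $(1,i)$ for $i\in L$, the arc $(m,s)$, and the arcs $(m+1,i)$ for $i\in U\setminus\{s\}$.
\end{itemize}
The graph $T'$ contains the path $w_1,v_2,w_2,\dots,v_{m+1},w_{m+1},v_1$. Each arc of the cycles on $L$ and $U$ is attached at its head to this path by one arc of the second kind. So $T$ is a matched tree, and its thick arcs are those of the three cycles. Each attached thick arc has $\kappa=0$. If $e$ is a thin arc or a link, then $w_1\in S_e$, and so $\kappa(S_e)=1$. Hence $T$ is admissible.

The heights on the path are $h(w_j)=m+1-j$, and $c_k=d_k=1$ for all $k$. We have $h(v_i)=m$ for $i\in L$. For $i\in U$, the height $h(w_i)$ is $1$ if $i$ precedes $s$ on the cycle through $U$, and $0$ otherwise. So $\cA$ consists of $r-1$ zeros, one $1$, and $r$ copies of $N+m$. By the identity in~\eqref{eq:even}, $F_T=\delta-R_r$.

Let $X$ be obtained from $T$ by adding the arc $(1,s')$. The cycle of $X'$ traverses $m\geq1$ links, all in the same direction, so $X'$ is a good augmented tree. Since $F_T(\rho)=0$, Theorem~\ref{thm:main} with $T_1=T_2=T$ gives $X\in\Gamma(K_n,\rho)$. Now let $\beta\in(\rho,1)$, and apply~\eqref{eq:weighted} to the solution on $X$ with $q=\beta^N$. Apart from the links, the only arc of $X'$ whose ends have different heights is $(w_1,v_{s'})$. Therefore
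\[(\beta^m-1)\,x_{1s'}=\delta F_T(\beta)=\delta\bigl(\delta-R_r(\beta)\bigr)>0.\]
So $x_{1s'}<0$, and $X$ is not ultimate. This proves $\alpha^*(n)\geq\rho$.
\end{proof}

\begin{remark}
The conjecture in~\cite{EFKM} concerns \emph{quasi-Hamiltonian} bases, those in which following the arcs of largest flow traces a Hamilton cycle. Let $n\geq9$ and $0<1-\beta\leq7n^{-3}$. By~\eqref{eq:asymptotics}, the feasible bases are exactly those of Theorem~\ref{thm:ultimate}. By~\eqref{eq:thick}, each thick arc carries more than half of the outflow of its tail. So a feasible basis is quasi-Hamiltonian if and only if its thick arcs form a single cycle. The proportion of such bases is thus the same throughout this range, and nothing is gained by making $1-\beta$ exponentially small.
\end{remark}

\section{Summary and conclusion}

We have strengthened the results of~\cite{KM} on the feasible bases of $\WH(G)$ as follows.
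\begin{enumerate}
\item For $n\geq4$ and $0<1-\beta\leq1/\binom n2$, the feasible bases are characterized by admissible trees and the signs of their polynomials. This range is asymptotically sharp, already for connectivity and for the existence of a perfect matching.
\item For $n\geq4$, all ultimate bases are characterized by conditions that do not involve $\beta$.
\item For $n\geq9$, the threshold $\alpha^*(n)$ is the largest solution of~\eqref{eq:threshold} in $(0,1)$, and $1-\alpha^*(n)\sim3(1+\sqrt2)n^{-3}$.
\end{enumerate}
These results identify the state space of the random walk proposed in~\cite{EF} for $\beta$ close to $1$. The proportion of quasi-Hamiltonian bases and the mixing time of the walk are not addressed here.

\begin{thebibliography}{9}
\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}, Prentice Hall, 1993.
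\bibitem{Cun} W.~H. Cunningham, A network simplex method, \emph{Math. Programming} 11 (1976), 105--116.
\bibitem{EF} A. Eshragh and J.~A. Filar, Hamiltonian cycles, random walks, and discounted occupational measures, \emph{Math. Oper. Res.} 36 (2011), 258--270.
\bibitem{EFH} A. Eshragh, J.~A. Filar and M. Haythorpe, A hybrid simulation-optimization algorithm for the Hamiltonian cycle problem, \emph{Ann. Oper. Res.} 189 (2011), 103--125.
\bibitem{EFKM} A. Eshragh, J.~A. Filar, T. Kalinowski and S. Mohammadian, Hamiltonian cycles and subsets of discounted occupational measures, \emph{Math. Oper. Res.} 45 (2020), 713--731.
\bibitem{Fei} E.~A. Feinberg, Constrained discounted Markov decision processes and Hamiltonian cycles, \emph{Math. Oper. Res.} 25 (2000), 130--140.
\bibitem{FK} J.~A. Filar and D. Krass, Hamiltonian cycles and Markov chains, \emph{Math. Oper. Res.} 19 (1994), 223--237.
\bibitem{GGK} S. Gaubert, J. Grand-Cl\'ement and R.~D. Katz, Thresholds for sensitive optimality and Blackwell optimality in stochastic games, arXiv:2506.18545, 2025.
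\bibitem{KM} T. Kalinowski and S. Mohammadian, Feasible bases for a polytope related to the Hamilton cycle problem, \emph{Math. Oper. Res.} 46 (2021), 1366--1389. Statement numbers refer to arXiv:1907.12691.
\end{thebibliography}

\end{document}
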